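\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\U}{\mathring U^\alpha_\infty}
\newcommand{\Wo}{\mathring W^1}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\cH}{\mathcal H}
\newcommand{\bx}{\boldsymbol x}
\newcommand{\by}{\boldsymbol y}
\newcommand{\bc}{\boldsymbol c}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\dist}{\operatorname{dist}}

\title{Exponential lower bounds for deep ReLU neural networks\\ on H\"older--Zygmund classes of fractional mixed smoothness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

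\begin{abstract}
We consider approximation by deep ReLU networks of the unit ball in the H\"older--Zygmund space of mixed smoothness $\alpha$ on $[0,1]^d$, with zero boundary values and the norm defined by second differences. Known upper bounds for the network size can decrease exponentially in $d$, but so do the norms of the functions in this ball. We therefore measure the worst-case error relative to that of the zero network. For every $1<\alpha<2$ and large $d$, we prove that networks with at most $e^{cd}$ weights have relative error at least $1-e^{-cd}$ in $L_\infty$ and in $W^1_\infty$. This is the curse of dimensionality at every fixed relative accuracy. For $1\le p\le2$, which includes the energy norm, and all $\alpha<2$ sufficiently close to $2$, such networks have relative error at least $c/\sqrt{d\ln d}$ in $L_p$ and in $W^1_p$. This excludes weak tractability. Depth, architecture and weights are unrestricted, and in both cases size $e^{Cd}$ suffices for the accuracies in question. The proofs rest on a breaking of symmetry in two univariate extremal problems.
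\end{abstract}

\section{Introduction}

Mixed smoothness is among the standard explanations of why functions of many variables can be approximated at a moderate cost. On sparse grids it gives a main rate of convergence that is independent of the dimension $d$ \cite{BG}. Deep ReLU networks can emulate sparse grids, so they inherit this rate \cite{MD,Su}. A rate alone does not decide whether a problem is tractable, because the constant in front of it may be exponential in $d$.

D\~ung and Nguyen \cite{DN} made this constant explicit. They considered the unit ball $\U$ of the H\"older--Zygmund space of mixed smoothness $\alpha\in(1,2]$ with zero boundary values, and errors in the Sobolev norm of $\Wo_p$. For a small absolute error $\varepsilon$ they constructed networks of size
\begin{equation}\label{eq:DN}
O\big(B^{-d}\varepsilon^{-1/(\alpha-1)}\log\varepsilon^{-1}\big),
\end{equation}
where $B>1$ for large $d$ if, for instance, $p\le 2$. They also observed \cite[Remark 4.6]{DN} that the norms of all functions in $\U$ are exponentially small. For fixed $\varepsilon$ and large $d$ the zero network is therefore already accurate enough. This leaves open the question of tractability: how large must a network be to do substantially better than the zero network? The lower bound in \cite[Theorem 4.7]{DN} concerns $p=\infty$ and absolute errors below $24^{-d}$. Such errors are less than $3^{-d}$ times the error of the zero network.

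Other work on mixed smoothness includes adaptive architectures \cite{DNT}, shallow networks \cite{BB}, and faster rates for very deep networks \cite{YL,LZ,YF}. The paper \cite{MX} reexamines rates in terms of bit complexity, and \cite{LMXY} removes exponential prefactors for permutation-symmetric functions. In Hilbert spaces the known results point towards tractability. Tensor product problems with a simple largest singular value and polynomially decaying singular values are quasi-polynomially tractable \cite{GW}, and so is $L_2$-approximation in periodic mixed Sobolev spaces \cite{KSU}. Without boundary conditions, uniform approximation from linear information suffers from the curse of dimensionality even for $C^\infty$ functions \cite{NW09,Ku}. The polynomials used to prove this do not vanish on the boundary, so that argument does not apply to $\U$.

The aim of this paper is to show that the question above has an exponential answer for fractional smoothness, in the ranges of parameters given below. Let $\Sigma_W$ be the set of outputs of ReLU networks with at most $W$ nonzero weights. For $X=L_p$ or $X=\Wo_p$ put
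\[
E_W(X)=\sup_{f\in\U}\ \inf_{\Phi\in\Sigma_W}\|f-\Phi\|_X,\qquad
W(\varepsilon,X)=\min\{W:\ E_W(X)\le\varepsilon E_0(X)\}.
\]
Here $E_0(X)=\sup_{f\in\U}\|f\|_X$ is the initial error, and from now on $\varepsilon$ is a relative accuracy. This is the normalized error criterion of \cite{NW08}. Our results, valid for all sufficiently large $d$, are as follows.

\begin{itemize}
\item Let $1<\alpha<2$ and $X=L_\infty$ or $\Wo_\infty$. Then
\[
E_W(X)\ge(1-e^{-cd})\,E_0(X)\qquad\text{for } W\le e^{cd}.
\]
Hence $\ln W(\varepsilon,X)\asymp d$ for every fixed $\varepsilon\in(0,1)$ (Theorem \ref{thm:infty}).

\item There is $\alpha_0<2$ such that for $\alpha_0<\alpha<2$, $1\le p\le2$ and $X=L_p$ or $\Wo_p$,
\[
E_W(X)\ge\frac{c}{\sqrt{d\ln d}}\,E_0(X)\qquad\text{for } W\le e^{cd}.
\]
Hence $\ln W(\varepsilon,X)$ is not $o(d+\varepsilon^{-1})$, that is, weak tractability fails (Theorem \ref{thm:p}).

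\item For $\alpha_0<\alpha<2$ and small $\varepsilon$, in the energy norm,
\[
\ln W(\varepsilon,\Wo_2)\ge c\min\{d,\ \varepsilon^{-2}/\ln\varepsilon^{-1}\}
\]
(Corollary \ref{cor:energy}).
\end{itemize}
The last two statements concern parameters for which \eqref{eq:DN} decreases exponentially in $d$. We do not compute $\alpha_0$, and we make no claim for $2<p<\infty$ or for $\alpha=2$.

The proofs differ from those in \cite{Ya,DN} in how the hard functions are built. Products of bump functions lose a constant factor in each variable, and thus an exponential factor in relative accuracy. To avoid this we must work with exact univariate extremizers, for which we have no formula. We prove two qualitative facts about them instead. First, the largest value in the univariate class is attained away from the midpoint, at two points that the class can distinguish in a precise sense. Second, for $p\le2$ and $\alpha$ slightly below $2$, an even function of maximal $L_p$ norm is exactly a power cusp near the midpoint. This leaves room for a second, odd component. These two facts, and the passage from the first one to high dimensions, are the main new ingredients.

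Several ideas are borrowed. The use of a code with decoding sets comes from channel coding \cite{Sh}. Aubrun and M\"uller-Hermes \cite{AM} showed, using Gaussian tensors, that the norms of tensor powers from injective to Hilbert tensor products grow at the rate given by the $2$-summing norm. Lemma \ref{lem:initial} and the random function in Section \ref{sec:p} adapt their argument. Lower bounds via VC-dimension and pseudo-dimension follow \cite{Ya,MR}. We also use a theorem on Takagi functions from \cite{TT,MP}.

Section \ref{sec:nn} collects what we need about networks. Section \ref{sec:uni} introduces the function classes and states the two univariate results. Section \ref{sec:main} proves the bounds for networks, and Section \ref{sec:end} lists what remains open. The univariate results are proved in the Appendix.

\medskip
\noindent{\bf Notation.} Throughout, $\eta=2-\alpha$, $q(x)=1-x^2$, and
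\[
\delta_hF(x)=F(x-h)-2F(x)+F(x+h).
\]
We call $(x-h,x,x+h)$ a triple with center $x$ and step $h>0$, and its three points are its nodes. All triples lie in the domain of $F$. Norms in real Hilbert spaces are written $|\cdot|$. Positive constants $c,C$ may change from line to line. They may depend on $\alpha$ and $p$, except in the Appendix, where they are absolute unless stated otherwise.

\section{Deep ReLU neural networks}\label{sec:nn}

\begin{definition}
A ReLU network computes a function $\Phi=A_L\circ\sigma\circ A_{L-1}\circ\dots\circ\sigma\circ A_1$ from $\mathbb R^d$ to $\mathbb R$. Here the $A_\ell$ are affine maps and $\sigma(t)=\max\{t,0\}$ acts coordinatewise. Its size is the number of nonzero matrix entries and biases. The set $\Sigma_W$ consists of all functions computed by networks of size at most $W$.
\end{definition}

Thus the architecture may depend on the function being approximated. The set $\Sigma_W$ is closed under scalar multiplication, and freezing some inputs does not increase the size. The difference of two functions obtained from one $\Phi\in\Sigma_W$ by freezing the same inputs at different values belongs to $\Sigma_{2W}$.

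The pseudo-dimension of a class $\mathcal G$ of real functions is the VC-dimension of the family of sets $\{(\bx,t):g(\bx)>t\}$, $g\in\mathcal G$. It does not increase if all $g$ are divided by one positive function or composed with one nondecreasing function. Let $\chi(t)=\max\{-1,\min\{t,1\}\}$.

\begin{lemma}\label{lem:pdim}
There is an absolute constant $C$ such that $V=C(W+d)^6$ has the following properties.
\begin{itemize}
\item[(i)] For any $N>V$ points $\bx^1,\dots,\bx^N$ there are signs $s_1,\dots,s_N$ such that no $\Phi\in\Sigma_W$ satisfies $s_i\Phi(\bx^i)>0$ for all $i$.
\item[(ii)] For any probability measure $\mu$ and any measurable $\mu$-a.e.\ positive function $S$, the class $\{\chi(\Phi/S):\Phi\in\Sigma_W\}$ has a $\frac1{10}$-net in $L_1(\mu)$ with at most $e^V$ elements.
\end{itemize}
\end{lemma}

\begin{proof}
Delete the hidden nodes without outgoing edges. At most $W$ hidden nodes remain, and if a layer becomes empty the output is constant. By the identity $t=\sigma(t)-\sigma(-t)$, all functions $\Phi(\bx)-t$ with $\Phi\in\Sigma_W$ are therefore computed by one fully connected architecture of width and depth $O(W+1)$. It has $O((W+d)^3)$ weights. The VC-dimension of a ReLU architecture is at most a constant times the square of its number of weights \cite[Theorem 8.7]{AB}. So $\Sigma_W$ has pseudo-dimension $O((W+d)^6)$, which gives (i). By Haussler's theorem \cite{Ha}, a $[0,1]$-valued class of pseudo-dimension $D$ has an $r$-net in $L_1(\mu)$ of size at most $e(D+1)(2e/r)^D$. This gives (ii).
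\end{proof}

\section{Faber series and extremal functions}\label{sec:uni}

\subsection{Function spaces}

As in \cite{DN}, $\U$ consists of the continuous functions $f$ on $[0,1]^d$ that vanish on the boundary and satisfy
\begin{equation}\label{eq:class}
\Big|\Big(\prod_{j\in I}\delta_{h_j}\Big)f\Big|\le\prod_{j\in I}h_j^\alpha\qquad\text{for all } I\subset\{1,\dots,d\},
\end{equation}
where $\delta_{h_j}$ acts on the $j$th variable. We write $\|f\|_{\Wo_p}=(\sum_j\|\partial_jf\|_p^p)^{1/p}$, with a maximum if $p=\infty$. We use this expression also for functions with nonzero boundary values, so networks need not vanish on the boundary.

Only the full set $I$ matters in \eqref{eq:class}. Indeed, let a univariate $f$ vanish at $0$ and $1$, with $|\delta_hf|\le h^\alpha$. Take the longest triple centered at a maximum point of $|f|$. One of its nodes is on the boundary, so $\|f\|_\infty\le2^{-\alpha}<1$. Now apply this in each variable outside $I$.

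It is convenient to move to $[-1,1]^d$. For a Hilbert space $\cH$, let $\cB_d(\cH)$ be the set of continuous $F:[-1,1]^d\to\cH$ that vanish on the boundary and satisfy
\[
|\delta_{h_1}\cdots\delta_{h_d}F|\le\prod_{j=1}^d2h_j^\alpha .
\]
Put $\cB_d=\cB_d(\mathbb R)$ and $\cB=\cB_1$. The substitution $F(\bx)=2^{(\alpha+1)d}f((\bx+\boldsymbol1)/2)$ maps $\U$ onto $\cB_d$. It preserves relative errors and changes the size of a network by at most a factor $2$. \emph{All lower bounds will be proved for $\cB_d$, and in their proofs $E_W$ refers to this class.}

Define the sawtooth functions $T_k$ and the Takagi-type function $\tau$ on $[-1,1]$ by
\[
T_k(x)=2\dist\big(2^{k-1}(x+1),\mathbb Z\big),\qquad \tau=\sum_{k\ge0}2^{-k\alpha}T_k .
\]
The function $T_k$ is the sum of the Faber hat functions of half-width $2^{-k}$, and $\sum_k4^{-k}T_k=q$.

\begin{lemma}\label{lem:faber}
Let $1<\alpha<2$, $F\in\cB$ and $K=1/(2^{\alpha-1}-1)$. For $|z|\le1$,
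\begin{equation}\label{eq:chord}
\Big|F(x+rz)-\frac{1-z}2F(x-r)-\frac{1+z}2F(x+r)\Big|\le r^\alpha\tau(z).
\end{equation}
In particular $|F|\le\tau$. Moreover $F\in C^1$, and
\begin{equation}\label{eq:taylor}
|F(y)-F(x)-F'(x)(y-x)|\le K|y-x|^\alpha,\qquad |F'(y)-F'(x)|\le2K|y-x|^{\alpha-1}.
\end{equation}
\end{lemma}

\begin{proof}
Expand $F$ in the Faber series of $[x-r,x+r]$. The coefficients of level $k$ are values of $-\frac12\delta_{r2^{-k}}F$, so they are at most $(r2^{-k})^\alpha$ in modulus. This gives \eqref{eq:chord}. Since $\tau(z)\le(1-|z|)/(1-2^{1-\alpha})$, \eqref{eq:chord} shows that one-sided difference quotients with steps $s\le t$ differ by at most $Kt^{\alpha-1}$. So the one-sided derivatives exist and satisfy the first inequality in \eqref{eq:taylor}. They agree because $\delta_hF=o(h)$. Exchanging $x$ and $y$ and adding gives the second inequality.
\end{proof}

Hence $\cB$ is compact in $C^1$. Put
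\[
M=\max_{F\in\cB}\|F\|_\infty,\qquad M_1=\max_{F\in\cB}\|F'\|_\infty .
\]
Taking inner products with unit vectors and second differences in the other variables, we see that every $F\in\cB_d(\cH)$ satisfies
\begin{equation}\label{eq:slices}
\frac{F(t,\cdot)}M,\qquad \frac{F(t,\cdot)-F(s,\cdot)}{M_1(t-s)},\qquad \frac{\delta_hF(t,\cdot)}{2h^\alpha}\quad\in\ \cB_{d-1}(\cH).
\end{equation}

\subsection{Two univariate extremal problems}

The first result governs the uniform norms.

\begin{theorem}\label{thm:peak}
Let $1<\alpha<2$, and let $F\in\cB$ and $z\ge0$ satisfy $F(z)=M$. Then $0<z<1/2$, and there are an even $u\in\cB$ and an odd $v\in\cB$ with $u(z)+v(z)>M$.
\end{theorem}

For $1\le p\le2$ we need vector-valued functions. A \emph{curve} is an element of $\cB_1(\cH)$ for some $\cH$. Let $\rho$ be the supremum of $\|\gamma\|_p=(\int_{-1}^1|\gamma|^p)^{1/p}$ over all curves. Both this norm and the constraints depend only on the kernel $\langle\gamma(x),\gamma(y)\rangle$. These kernels are uniformly Lipschitz, and a limit of positive semidefinite kernels is again the kernel of a map into a Hilbert space. So the supremum is attained, and we call the maximizers \emph{extremal curves}.

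\begin{theorem}\label{thm:rank}
There is $\alpha_0\in(1,2)$ such that for all $\alpha\in(\alpha_0,2)$ and $p\in[1,2]$, the values of some extremal curve span a space of dimension at least two.
\end{theorem}

Theorems \ref{thm:peak} and \ref{thm:rank} are proved in the Appendix. The numbers $M$ and $\rho$ control the initial errors.

\begin{lemma}\label{lem:initial}
Let $1<\alpha<2$, $1\le p\le2$ and $F\in\cB_d$. Then
\[
\|F\|_\infty\le M^d,\qquad \|F\|_{\Wo_\infty}\le M_1M^{d-1},\qquad \|F\|_p\le\rho^d,\qquad \|F\|_{\Wo_p}\le(2d)^{1/p}M_1\rho^{d-1}.
\]
The third bound also holds for $F\in\cB_d(\cH)$.
\end{lemma}

\begin{proof}
The first two bounds follow from \eqref{eq:slices}. Let $\gamma$ be extremal and let $\zeta$ be any curve. Then $(\sqrt{1-t}\,\gamma,\sqrt t\,\zeta)$ is a curve, so
\[
\int\big((1-t)|\gamma|^2+t|\zeta|^2\big)^{p/2}\le\int|\gamma|^p,\qquad 0\le t\le1 .
\]
The integrand is concave in $t$, so we may differentiate at $t=0$ by monotone convergence. If $p<2$, the choice $\zeta=q$ shows that $\gamma\ne0$ a.e. With $w=|\gamma|^{p-2}$, and $w=1$ if $p=2$, we obtain $\int w|\zeta|^2\le\rho^p$.

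We claim that $\int|F|^2w^{\otimes d}\le\rho^{pd}$ on $\cB_d(\cH)$. If this holds for $d-1$, then by \eqref{eq:slices} the map $t\mapsto\rho^{-p(d-1)/2}F(t,\cdot)$ is a curve in $L_2(w^{\otimes(d-1)};\cH)$, and the claim follows for $d$. H\"older's inequality now gives
\[
\int|F|^p\le\Big(\int|F|^2w^{\otimes d}\Big)^{p/2}\Big(\int|\gamma|^p\Big)^{d(1-p/2)}\le\rho^{pd}.
\]
The last bound follows by applying this to the difference quotients in \eqref{eq:slices} and using Fatou's lemma.
\end{proof}

\section{Approximation by deep ReLU neural networks}\label{sec:main}

\subsection{Upper evaluation}

The upper bound that matches our results is a consequence of \cite{DN}.

\begin{lemma}\label{lem:upper}
Let $1<\alpha<2$, $1\le p\le\infty$, $d\ge2$ and $X=L_p$ or $\Wo_p$. Then $\ln W(\varepsilon,X)\le C(d+\ln\varepsilon^{-1})$ for $0<\varepsilon<1$.
\end{lemma}

\begin{proof}
Take $\beta=\alpha+1$ in \cite[Theorem 4.1]{DN}. For every $\varepsilon'<c^d$ it gives networks of size at most $C^d(\varepsilon')^{-1/(\alpha-1)}\ln(1/\varepsilon')$ with absolute error $\varepsilon'$ in $\Wo_p$. They vanish on the boundary, so their $L_p$ error is at most $\varepsilon'$ as well. The function $\prod_jx_j(1-x_j)/2\in\U$ shows that $E_0(X)\ge c^d$. Choose $\varepsilon'=\varepsilon c^d$ with $c$ small.
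\end{proof}

\subsection{Lower evaluation for $p=\infty$}

\begin{theorem}\label{thm:infty}
Let $1<\alpha<2$ and $X=L_\infty$ or $\Wo_\infty$. There are $c>0$ and $d_0$, depending only on $\alpha$, such that
\[
E_W(X)\ge(1-e^{-cd})E_0(X)\qquad\text{for } d\ge d_0,\ W\le e^{cd}.
\]
Consequently $\ln W(\varepsilon,X)\asymp d$, uniformly for $d\ge d_0$ and $e^{-d}\le\varepsilon<1-e^{-cd}$.
\end{theorem}

\begin{proof}
We construct functions of $n$ variables that take almost the values $\pm M^n$, with arbitrary signs, at exponentially many points.

Take $F,z,u,v$ from Theorem \ref{thm:peak}. For $s=\pm1$ put $F_s(x)=F(sx)$ and $V_s=(u+sv)/2$. These functions belong to $\cB$, and
\[
F_s(sz)=M,\qquad V_s(sz)=\big(\tfrac12+2\kappa\big)M
\]
for some $\kappa\in(0,\frac14]$. Call a linear functional $\phi$ admissible if $|\phi|\le1$ on $\cB$. For such $\phi$,
\begin{equation}\label{eq:excl}
|\phi V_1|+|\phi V_{-1}|=\max\{|\phi u|,|\phi v|\}\le1 .
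\end{equation}

Put $r=e^{-\kappa^2n/8}$ and $N=\lfloor r^{-1/2}\rfloor$. A Hamming ball of radius $n/4$ contains at most a fraction $e^{-n/8}$ of $\{\pm1\}^n$. So we can choose greedily a set $\cC\subset\{\pm1\}^n$ of $N$ words such that $D(\bc,\bc')=\{j:c_j\ne c_j'\}$ has at least $n/4$ elements whenever $\bc\ne\bc'$. For $\bc\in\cC$ define
\begin{align*}
A_{\bc}&=\Big\{\by\in\{\pm1\}^n:\ \sum_{j\in D(\bc,\bc')}\big(y_j-\tfrac12-\kappa\big)\ge0\ \text{ for all }\bc'\in\cC\setminus\{\bc\}\Big\},\\
F_{\bc}(\bx)&=\sum_{\by\in A_{\bc}}\ \prod_{j=1}^n\frac{F_{c_j}(x_j)+y_jV_{c_j}(x_j)}2 .
\end{align*}
The number $F_{\bc}(z\bc)/M^n$ is the probability of $A_{\bc}$ for independent signs $y_j$ of mean $\frac12+2\kappa$. Hoeffding's inequality gives
\begin{equation}\label{eq:own}
F_{\bc}(z\bc)\ge(1-Nr)M^n .
\end{equation}

Let $\phi=\phi_1\otimes\dots\otimes\phi_n$ with admissible factors. For $|a|,|b|\le1$ and $\lambda\ge0$,
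\begin{equation}\label{eq:mgf}
\sum_{y=\pm1}e^{\lambda y}\frac{|a+yb|}2\le\cosh\lambda+|b|\sinh\lambda\le e^{\lambda|b|+\lambda^2/2}.
\end{equation}
The first inequality holds for $a=\pm1$, and hence for all $a$ by convexity. The second is Hoeffding's lemma. Taking $\lambda=0$ gives $|\phi F_{\bc}|\le1$. Now fix $\bc'\ne\bc$ and $D=D(\bc,\bc')$. Bound the indicator of $A_{\bc}$ by $\exp(\kappa\sum_{j\in D}(y_j-\frac12-\kappa))$. Using \eqref{eq:mgf} with $\lambda=\kappa$ on $D$ and $\lambda=0$ elsewhere, we get
\[
|\phi F_{\bc}|\le\prod_{j\in D}\exp\Big(\kappa|\phi_jV_{c_j}|-\frac\kappa2-\frac{\kappa^2}2\Big).
\]
Multiply this by the same bound for $\bc'$. Since $c_j'=-c_j$ on $D$, \eqref{eq:excl} yields
\[
|\phi F_{\bc}|\,|\phi F_{\bc'}|\le e^{-\kappa^2|D|}\le r^2 .
\]
Thus, for each $\phi$, at most one word has $|\phi F_{\bc}|>r$.

For signs $s=(s_{\bc})$ put $F^s=(1+Nr)^{-1}\sum_{\bc}s_{\bc}F_{\bc}$. Taking normalized second differences as the $\phi_j$ shows that $F^s\in\cB_n$. Next take as $\phi_j$ the evaluation at $zc_j$ divided by $M$. For large $n$, \eqref{eq:own} shows that the exceptional word is $\bc$. Hence
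\begin{equation}\label{eq:shatter}
s_{\bc}F^s(z\bc)\ge\frac{1-2Nr}{1+Nr}M^n\ge(1-3\sqrt r)M^n\qquad(\bc\in\cC).
\end{equation}

Let $n\in\{d-1,d\}$ and $W\le e^{cd}$, with $c$ small and $d$ large. By Lemma \ref{lem:pdim}(i) there is $s$ such that each $\Psi\in\Sigma_{2W}$ has $s_{\bc}\Psi(z\bc)\le0$ for some $\bc$. By \eqref{eq:shatter},
\[
\|F^s-\Psi\|_\infty\ge(1-3\sqrt r)M^n\qquad\text{for all }\Psi\in\Sigma_{2W}.
\]
With $n=d$ and Lemma \ref{lem:initial}, this proves the bound for $L_\infty$.

For $\Wo_\infty$ take $n=d-1$. Choose $g\in\cB$ and $t_1<t_2$ such that the difference quotient of $g$ between these points is at least $(1-\sqrt r)M_1$. For $\Phi\in\Sigma_W$, the corresponding difference quotient in the first variable belongs to $\Sigma_{2W}$. Therefore
\[
\|\partial_1(g\otimes F^s-\Phi)\|_\infty\ge(1-4\sqrt r)M_1M^{d-1},
\]
and Lemma \ref{lem:initial} applies again. The last assertion follows from Lemma \ref{lem:upper}.
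\end{proof}

\subsection{Lower evaluation for $1\le p\le2$}\label{sec:p}

\begin{theorem}\label{thm:p}
Let $\alpha_0$ be as in Theorem \ref{thm:rank}. Let $\alpha_0<\alpha<2$, $1\le p\le2$ and $X=L_p$ or $\Wo_p$. There are $c>0$ and $d_0$, depending only on $\alpha$ and $p$, such that
\[
E_W(X)\ge\frac c{\sqrt{d\ln d}}\,E_0(X)\qquad\text{for } d\ge d_0,\ W\le e^{cd}.
\]
Consequently $\ln W(\varepsilon,X)\asymp d$, uniformly for $d\ge d_0$ and $e^{-d}\le\varepsilon<c/\sqrt{d\ln d}$.
\end{theorem}

\begin{proof}
Let $\gamma$ be the curve from Theorem \ref{thm:rank}. Smooth it by Lemma \ref{lem:smooth} with $\nu=1/d$, and project it orthogonally onto a large finite-dimensional subspace $\cH_0$. This gives a curve $\zeta$ with
\[
|\zeta-\gamma|\le C/d,\qquad |\zeta''|+|\zeta'''|\le Cd^2 .
\]
In particular $\|\zeta\|_p^d\ge c\rho^d$ for large $d$. Let $\mu$ be the probability measure with density proportional to $|\zeta|^p$. As $d\to\infty$, the operators
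\[
\Gamma=\int\frac{\zeta\otimes\zeta}{|\zeta|^2}\dd\mu
\]
converge in norm to $\rho^{-p}\int|\gamma|^{p-2}\gamma\otimes\gamma$. The limit is positive, has trace one and has rank at least two. So $\|\Gamma\|\le\theta$ for large $d$, where $\theta<1$ is independent of $d$.

Let $\xi$ be a standard Gaussian vector in $\cH_0^{\otimes d}$, and put
\[
Z(\bx)=\langle\xi,\zeta(x_1)\otimes\dots\otimes\zeta(x_d)\rangle .
\]

\emph{The smoothness of $Z$.} The vectors
\[
\frac{\delta_h\zeta(x)}{2h^\alpha}=\frac{h^\eta}2\int_{-1}^1(1-|t|)\,\zeta''(x+th)\dd t
\]
have norm at most one. They vanish at $h=0$, and are H\"older continuous in $(x,h)$ with exponent $\eta$ and constant $Cd^2$. So the normalized mixed differences of $Z$ form a Gaussian process of variance at most one. In its canonical metric, its index set has an $r$-net of size $(Cd^3/r)^{2d/\eta}$ for $0<r\le2$. Dudley's entropy bound \cite[Chapter 11]{LT} and Markov's inequality give
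\begin{equation}\label{eq:inball}
\mathbb P\big(Z\in C\sqrt{d\ln d}\ \cB_d\big)\ge\tfrac12 .
\end{equation}

\emph{The distance from networks.} Let $n\in\{d-1,d\}$, and let $Y$ be defined like $Z$, with $n$ factors $\zeta$. Put $S(\bx)=\prod_{j\le n}|\zeta(x_j)|$. For any continuous $\Psi$,
\[
\|Y-\Psi\|_p\ge\|\zeta\|_p^n\,\|\chi(Y/S)-\chi(\Psi/S)\|_{L_1(\mu^n)} .
\]
Wherever $S>0$, the variable $Y/S$ is standard normal. For a fixed function $g$, symmetry shows that the mean of $\|\chi(Y/S)-g\|_{L_1(\mu^n)}$ is at least $\mathbb E|\chi(\mathcal N(0,1))|>0.6$. As a function of the Gaussian vector, this norm is Lipschitz with constant $\|\Gamma^{\otimes n}\|^{1/2}\le\theta^{n/2}$. By Gaussian concentration \cite[Chapter 1]{LT}, it is below $0.4$ with probability at most $\exp(-\theta^{-n}/50)$. Take a union bound over the net of Lemma \ref{lem:pdim}(ii). For $W\le e^{cd}$, with $c$ small and $d$ large, we obtain
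\begin{equation}\label{eq:far}
\mathbb P\big(\dist_{L_p}(Y,\Sigma_{2W})<0.3\,\|\zeta\|_p^n\big)\le\exp(-\theta^{-n}/100).
\end{equation}

Fix $t_*$ with $\gamma(t_*)\ne0$. Each $Y_j=Z|_{x_j=t_*}/|\zeta(t_*)|$ has the law of $Y$ with $n=d-1$. Hence there is a realization of $Z$ for which the event in \eqref{eq:inball} occurs, while the event in \eqref{eq:far} occurs for none of $Z,Y_1,\dots,Y_d$. Since $Z$ vanishes at $x_j=-1$, integration in $x_j$ from $-1$ to $t_*$ gives
\[
2\|\partial_j(Z-\Phi)\|_p\ge|\zeta(t_*)|\,\dist_{L_p}(Y_j,\Sigma_{2W})\ge c\rho^d\qquad(\Phi\in\Sigma_W).
\]
After normalizing $Z$ we conclude that
\begin{equation}\label{eq:abs}
E_W(L_p)\ge\frac{c\rho^d}{\sqrt{d\ln d}},\qquad E_W(\Wo_p)\ge\frac{c\,d^{1/p}\rho^d}{\sqrt{d\ln d}} .
\end{equation}
Lemmas \ref{lem:initial} and \ref{lem:upper} finish the proof.
\end{proof}

\begin{corollary}\label{cor:energy}
Let $\alpha_0<\alpha<2$. There are $c,\varepsilon_0>0$ and $d_0$, depending only on $\alpha$, such that
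\[
\ln W(\varepsilon,\Wo_2)\ge c\min\{d,\ \varepsilon^{-2}/\ln\varepsilon^{-1}\}\qquad\text{for } d\ge d_0,\ 0<\varepsilon\le\varepsilon_0 .
\]
\end{corollary}

\begin{proof}
Let $I_d$ be the initial error of $\cB_d$ in $\Wo_2$, and let $m\le d/2$. Regard $F\in\cB_d$ as a function of its last $m$ variables with values in $\cH=\Wo_2([-1,1]^{d-m})$. By \eqref{eq:slices} it belongs to $I_{d-m}\cB_m(\cH)$. Lemma \ref{lem:initial} gives $\sum_{j\le d-m}\|\partial_jF\|_2^2\le I_{d-m}^2\rho^{2m}$. Averaging over all choices of the $m$ variables yields $I_d\le\sqrt2\,I_{d-m}\rho^m$.

Now take $F\in\cB_{d-m}$, $g\in\cB_m$ and $\Phi\in\Sigma_W$. For $j\le d-m$ and almost every $\bx$, the function $\partial_j\Phi(\bx,\cdot)$ is an $L_2$-limit of difference quotients, which belong to $\Sigma_{2W}$. Hence
\[
\|F\otimes g-\Phi\|_{\Wo_2}\ge\|F\|_{\Wo_2}\,\dist_{L_2}(g,\Sigma_{2W}).
\]
By \eqref{eq:abs} in dimension $m$, we get $E_W(\Wo_2)\ge cI_d/\sqrt{m\ln m}$ whenever $m$ is large and $2W\le e^{cm}$. Choose $m=\lfloor c'\min\{d,\varepsilon^{-2}/\ln\varepsilon^{-1}\}\rfloor$ with $c'$ small.
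\end{proof}

\begin{remark}
The proof of Theorem \ref{thm:p} uses the assumption $\alpha>\alpha_0$ only through Theorem \ref{thm:rank}. It applies to any $\alpha\in(1,2)$ and $p\in[1,2]$ for which some extremal curve is not contained in a line through the origin. At $\alpha=2$ both of our mechanisms disappear. Then $\tau=q$ belongs to $\cB$, it dominates every curve, and it peaks only at the midpoint.
\end{remark}

\section{Concluding remarks}\label{sec:end}

A rate of convergence that is free of $d$, even with an exponentially decaying constant, is compatible with intractability. For $1<\alpha<2$, networks of subexponential size reduce the initial error of $\U$ in the uniform norms by an exponentially small fraction at most. For $\alpha_0<\alpha<2$ and $p\le2$, exponential size is needed at a relative accuracy of order $(d\ln d)^{-1/2}$. Like all tractability results, these concern a specific norm, here the norm \eqref{eq:class} of \cite{DN}.

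Three questions remain open. The first is whether Theorem \ref{thm:rank} holds for all $1<\alpha<2$. The second is the case $2<p<\infty$, where the concavity used in Lemma \ref{lem:initial} is lost. The third is the growth in $d$ at a fixed relative accuracy when $p$ is finite.

\appendix
\section{Appendix: Auxiliary results and proofs of Theorems \ref{thm:peak} and \ref{thm:rank}}

\subsection{Auxiliary results}

We name the two halves of the constraint that defines $\cB$:
\[
\text{(L)}\quad \delta_hF(x)\ge-2h^\alpha,\qquad\qquad \text{(U)}\quad \delta_hF(x)\le2h^\alpha .
\]
The function $|x|^\alpha$ satisfies (U), with equality only at the center $x=0$, because
\begin{equation}\label{eq:cusp}
|x+h|^\alpha+|x-h|^\alpha\le2(x^2+h^2)^{\alpha/2}<2|x|^\alpha+2h^\alpha\qquad(x\ne0).
\end{equation}
We use one external result, due to Tabor and Tabor \cite{TT}. It is also the case $\phi(t)=t^\alpha$ of the main theorem of Mak\'o and P\'ales \cite{MP}. In our normalization it states that
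\begin{equation}\label{eq:TT}
\text{for $1\le\alpha\le2$, the function $\tau$ satisfies (L) on all triples in $[-1,1]$.}
\end{equation}

Fix a smooth probability density $k$ supported in $[-1,1]$. For $0<\nu\le1/2$ let
\[
S_\nu F(x)=(1-\nu)^{-\alpha}\int F\big((1-\nu)x+\nu t\big)k(t)\dd t-\ell(x),
\]
where $\ell$ is the affine function that makes $S_\nu F$ vanish at $\pm1$.

\begin{lemma}\label{lem:smooth}
The linear operator $S_\nu$ preserves {\rm(L)}, maps curves to curves, and satisfies $S_\nu q=(1-\nu)^\eta q$. If $F$ vanishes at $\pm1$ and has Lipschitz constant $L$, then $|S_\nu F-F|\le CL\nu$ and $|(S_\nu F)^{(j)}|\le CL\nu^{1-j}$ for $j=2,3$.
\end{lemma}

\begin{proof}
The difference $\delta_hS_\nu F$ is $(1-\nu)^{-\alpha}$ times an average of second differences of $F$ with step $(1-\nu)h$. This gives the first three assertions. The estimates are the usual ones for a mollifier, together with $|\ell|\le CL\nu$.
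\end{proof}

For the rest of this subsection $\eta$ is small. Put $\beta=2\ln2=1.386\ldots$, so that $K=1+\beta\eta+O(\eta^2)$. The function $\tau-q\ge0$ vanishes at $0,\pm1$ and has Lipschitz constant
\begin{equation}\label{eq:lip}
\sum_k2^k(2^{-k\alpha}-4^{-k})=K-1\le1.4\,\eta .
\end{equation}
For $F\in\cB$ put $H=F-q$. Then (L) reads $\delta_hH\ge-2(h^\alpha-h^2)$. By \eqref{eq:taylor}, $H$ is almost convex:
\begin{gather}
H(y)\ge H(x)+H'(x)(y-x)-\omega(|y-x|),\qquad \omega(t):=Kt^\alpha-t^2\le C\eta t^{3/2},\label{eq:semi}\\
H'(y)\ge H'(x)-C\eta\sqrt{y-x}\qquad(y>x).\label{eq:mono}
\end{gather}

The next lemma allows us to raise a function on one side of a point of contact. Its mirror image holds as well.

\begin{lemma}\label{lem:glue}
Let $\eta$ be sufficiently small and $F\in\cB$. Let $P\ge F$ have an absolutely continuous derivative, with $P(a)=F(a)$ at some $a\in(-1,1)$. Put $\widetilde F=P$ on $[-1,a]$ and $\widetilde F=F$ on $[a,1]$. Consider a triple with $m-h<a<m+h$.
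\begin{itemize}
\item[(i)] If $m\ge a$, or if $h\le1/5$ and $P''\ge-2$ on $[m-h,a]$, then $\widetilde F$ satisfies {\rm(L)} on this triple.
\item[(ii)] If $h^\eta P''\le2-6\eta$ on $[m-h,m+h]$, then $\widetilde F$ satisfies {\rm(U)} on this triple.
\end{itemize}
\end{lemma}

\begin{proof}
(i) If $m\ge a$, only an endpoint has been raised. Let $m<a$. We have $P'(a)=F'(a)$, and $P-q$ is convex on $[m-h,a]$. Extend it to the right by its tangent. By \eqref{eq:semi}, $\delta_h(\widetilde F-q)(m)\ge-\omega(m+h-a)$. The function $\omega$ increases on $[0,1/5]$. Moreover $\omega(h)\le2(h^\alpha-h^2)$, because $h^\eta\le5^{-\eta}\le2-K$. This proves (L).

(ii) If $m\le a$, then $\delta_h\widetilde F(m)\le\delta_hP(m)\le2h^\alpha$. Otherwise write $m+h=a+2r$ and $m=a+r(1-z)$ with $0<z<1$. Then $h=r(1+z)$ and $m-h=a-2rz$. Bound $F(m)$ from below by \eqref{eq:chord} on $[a,a+2r]$, and then use $F\le P$ and \eqref{eq:lip}:
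\begin{align*}
\delta_h\widetilde F(m)&\le P(a-2rz)-(1+z)P(a)+zP(a+2r)+2r^\alpha\tau(z)\\
&\le2r^\alpha\big[(2-6\eta)z(1+z)+1-z^2+2\eta z\big]\\
&\le2r^\alpha\big[(1+z)^2-4\eta z\big]\le2r^\alpha(1+z)^\alpha=2h^\alpha .\qedhere
\end{align*}
\end{proof}

As $\eta\to0$, the functions $(\tau-q)/\eta$ converge uniformly to
\[
G=\ln2\sum_{k\ge1}k4^{-k}T_k .
\]

\begin{lemma}\label{lem:G}
The function $G$ is even, nonnegative and $\beta$-Lipschitz, and $G(1-x)=G(x)$ on $[0,1]$. We have $G(0)=0$ and $G(x)/x\to\beta$ as $x\downarrow0$. Moreover $G$ is nondecreasing on $[0,1/4]$, and
\begin{equation}\label{eq:Gstrict}
2G(h)-G(2h)<2h^2\ln(1/h)\qquad(1/4<h<1/2).
\end{equation}
\end{lemma}

\begin{proof}
The slopes of $T_k$ are $\pm2^k$, and $\sum_kk2^{-k}=2$. The terms $k=1,2$ contribute half of this sum, and $T_1,T_2$ increase on $[0,1/4]$. This gives all assertions but the last. Since $T_k(2h)=T_{k+1}(h)$ for $k\ge1$,
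\[
2G(h)-G(2h)=\ln2\sum_{k\ge1}(4-2k)4^{-k}T_k(h)\le h\ln2 .
\]
The strictly concave function $2h\ln(1/h)$ equals $\ln2$ at $h=1/4$ and $h=1/2$, so \eqref{eq:Gstrict} follows.
\end{proof}

\subsection{Proof of Theorem \ref{thm:peak}}

Here $\eta\in(0,1)$ is arbitrary.

\emph{Step 1: the odd function.} Let $g(x)=x(1-|x|)$. For $|x|\le1-h$,
\[
\tfrac12|\delta_hg(x)|=h^2-(h-|x|)_+^2\le Q(h):=h^2-(2h-1)_+^2 .
\]
We have $Q(h)\le h^2$ and $Q(h)\le(4-2\sqrt3)h$. Taking a geometric mean gives $Q(h)\le h^\alpha/A$, where $A=(1+\sqrt3/2)^\eta$. So $v=Ag$ belongs to $\cB$. The tangent to $A$ at $\eta=1/2$ gives
\begin{equation}\label{eq:A}
A\ge0.93+0.85\,\eta .
\end{equation}
The ratio $Q(h)/(h^\alpha-h^2)$ is bounded on $(0,1)$. Hence $q+tg\in\cB$ for small $t>0$, and this shows that $M>1$.

\emph{Step 2: the even function.} Let $\psi(x)=|x|^\alpha-x^2$ and $u=q+\eta\psi$. By \eqref{eq:cusp}, $u$ satisfies (U). Condition (L) is equivalent to $-\eta\,\delta_h\psi(x)\le2\psi(h)$. For $h\le1/2$ this follows from $-\psi''\le\eta(3-\eta)$ and
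\[
\eta^2(3-\eta)\le\eta(1+\eta)\le2(2^\eta-1)\le2\psi(h)/h^2 .
\]
Let $h\ge1/2$. By subadditivity of $t^{\alpha-1}$, the even function $\delta_h\psi$ has nonpositive derivative on $[0,1-h]$. Therefore $-\delta_h\psi(x)\le-\delta_h\psi(1-h)\le2\psi(1-h)$. Also $\psi(1-h)\le\psi(h)$, because
\[
\frac{\psi(t)}{t(1-t)}=1-\frac{1-t^{\alpha-1}}{1-t}
\]
is increasing. Thus $u\in\cB$.

\emph{Step 3: bounds for $M$.} Since $F(0)\le1<M$, we have $z>0$. The triple $(2z-1,z,1)$ gives $M\le2(1-z)^\alpha$, so $z<1/2$. The triple $(0,z,2z)$ gives
\begin{equation}\label{eq:M1}
M\le1+2z^\alpha .
\end{equation}
Next put $f=F-(1-\eta)q$. As $h^\alpha\le(1-\eta)h^2+\eta h$, we have $-\delta_hf\le2\eta h$. If $x$ is at distance $y$ from the boundary, the longest triple centered at $x$ gives $f(x)\le\eta y+f(x')/2$. Here $x'$ is at distance at most $2-2y$ from the boundary. Applying this twice yields $\max f\le\eta+\frac14\max f$. So $\max f\le4\eta/3$, and
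\begin{equation}\label{eq:M2}
M\le1-z^2+\eta\big(\tfrac13+z^2\big).
\end{equation}

\emph{Step 4: comparison.} We have $u(z)+v(z)=1-z^2+\eta\psi(z)+Az(1-z)$. Suppose first that $z\le1/5$. By \eqref{eq:M1} it suffices to prove
\[
A(1-z)>(2-\eta)z^{1-\eta}+(1+\eta)z .
\]
By monotonicity we may take $z=1/5$. The inequality then follows from \eqref{eq:A}, since
\[
(2-\eta)5^\eta+1+\eta\le e^{1-\eta}5^\eta+1+\eta\le1+e+(6-e)\eta<3.72+3.4\,\eta\le4A .
\]
If $1/5\le z\le1/2$, then $\frac13+z^2\le\frac73z(1-z)$ and $\ln(1/z)\le2.02(1-z)$. Using $z^{1-\eta}\ge1-(1-\eta)\ln(1/z)$, we get $\psi(z)\ge(2.02\,\eta-1.02)z(1-z)$. Now \eqref{eq:A} and \eqref{eq:M2} give
\[
u(z)+v(z)-M\ge z(1-z)\big(2.02\,\eta^2-2.51\,\eta+0.93\big).
\]
The quadratic has negative discriminant, so the right-hand side is positive. \qed

\subsection{Proof of Theorem \ref{thm:rank}}

If $\gamma$ is extremal, then so is $(\gamma(x),\gamma(-x))/\sqrt2$, by concavity of $t^{p/2}$. If the values of this curve span only a line, then $\gamma$ is a unit vector times an even or odd scalar function.

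Suppose that the theorem is false. Then there is a sequence $\eta\to0$, with exponents $p=p_\eta\in[1,2]$ and even or odd functions $F=F_\eta\in\cB$ that are extremal among all curves. For small $\eta$ we shall find $g\ne0$ such that $(F,g)$ is a curve. Its norm is larger than that of $F$, which is a contradiction. All limits refer to this sequence, and we pass to subsequences freely.

\emph{Step 1: the first-order behavior of $F$.} Take $\nu=\sqrt\eta$. By Lemma \ref{lem:smooth} and \eqref{eq:lip}, the function $S_\nu\tau=(1-\nu)^\eta q+S_\nu(\tau-q)$ is concave and lies within $C\eta^{3/2}$ of $\tau$. By \eqref{eq:TT} it belongs to $\cB$. Since $F$ is extremal and $|F|\le\tau$,
\[
0\le\int q\,(\tau-|F|)\le\int(\tau^p-|F|^p)\le C\eta^{3/2}.
\]
By \eqref{eq:taylor} the sequence $F$ is precompact in $C^1$, and its limit points are $\pm q$. We may assume that $F\to q$ in $C^1$. Then $F>0$ on $(-1,1)$, so $F$ is even. Extremality also implies:
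\begin{equation}\label{eq:maximal}
\text{if $\widetilde F\in\cB$ and $\widetilde F\ge F$, then $\widetilde F=F$.}
\end{equation}

With $H=F-q$, we have $H/\eta\to G$ locally in $L_1(-1,1)$. Let $x=x_\eta\to x_*\in(-1,1)$. Average \eqref{eq:mono} against smooth weights on short intervals to the right and to the left of $x_*$. By Lemma \ref{lem:G} we obtain
\begin{equation}\label{eq:slopes}
|H'(x)|\le(\beta+o(1))\eta,\qquad\text{and}\qquad H'(x)\ge-o(\eta)\quad\text{if }0<x_*\le\tfrac14 .
\end{equation}
In particular $H/\eta\to G$ locally uniformly.

\emph{Step 2: the slope at the boundary.} We claim that $H'(1)\le-0.9\eta$. Suppose not. By \eqref{eq:taylor} and \eqref{eq:lip},
\begin{equation}\label{eq:bdry}
H(1-s)\le\min\{0.9\eta s+Ks^\alpha+s^2,\ 1.4\eta s\}.
\end{equation}
So $(H(1-s)-\eta s)/s^2$ attains its maximum $\lambda$ over $(0,2]$, at a point $s_*$ say. Since $(G(s)-s)/s^2\to\infty$ as $s\downarrow0$, we have $\lambda/\eta\to\infty$. As $\lambda\le0.4\eta/s_*$, it follows that $s_*\to0$. Positivity of $\lambda$ and \eqref{eq:bdry} give $s_*\ge\eta^2$, whence $s_*^{-\eta}\to1$. Therefore
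\[
\lambda\le\min\{2+o(1)-0.1\eta/s_*,\ 0.4\eta/s_*\}\le1.6+o(1).
\]
The quadratic $P(x)=q(x)+\eta(1-x)+\lambda(1-x)^2$ satisfies $P\ge F$, with equality at $1-s_*$ and at $1$. Also $-2\le P''\le3/2$. By Lemma \ref{lem:glue}, replacing $F$ by $P$ on $[1-s_*,1]$ gives a function in $\cB$. Since $P'(1)\ne F'(1)$, this contradicts \eqref{eq:maximal}, and the claim is proved.

By \eqref{eq:mono} and evenness, there is an absolute $t_0\in(0,0.1)$ such that
\begin{equation}\label{eq:end}
|H'|\le C\eta\ \text{ on }[-1,1],\qquad H'\le-0.8\eta\ \text{ on }[1-2t_0,1].
\end{equation}
Thus $H/\eta\to G$ uniformly on $[-1,1]$.

\emph{Step 3: a competitor with a cusp.} Fix $b_0>0$ with $0<\beta-4b_0<b_0/200$, and put $b=b_0\eta$. Since $F$ is even, (U) gives $F(x)\le F(0)+|x|^\alpha$. Now let $\lambda\ge0$ be the infimum over $(b,1]$ of
\[
R(x)=\frac{F(0)+x^\alpha-F(x)}{(x-b)^2}.
\]
Uniformly on compact subsets of $(0,1]$,
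\[
\frac{R(x)-2}\eta\longrightarrow\ln\frac1x+\frac{4b_0}x-\frac{G(x)}{x^2}.
\]
The limit tends to $-\infty$ as $x\downarrow0$, because $4b_0<\beta$. Hence $\lambda<2$, and a minimizing sequence for $R$ has a limit point $a=a_\eta\ge b$ with $a\to0$. The function
\[
P(x)=F(0)+|x|^\alpha-\lambda(|x|-b)_+^2
\]
satisfies $P\ge F$, with equality at $\pm a$. Let $\widetilde F$ equal $P$ on $[-a,a]$ and $F$ elsewhere, and put $\widetilde H=\widetilde F-q\in C^1$.

Since $a\to0$, we have $\alpha(\alpha-1)a^{-\eta}\ge2$. So $\widetilde H$ is convex on $[-a,a]$, and $\widetilde H''\ge4$ on $[-b,b]$. It follows that $|\widetilde H'|\le C\eta$ and that $\widetilde H/\eta\to G$ uniformly. Moreover, for $x\to0$,
\begin{equation}\label{eq:S}
|\widetilde H'(x)|\le(\beta+o(1))\eta,\qquad \widetilde H'(x)\ge4\min\{x,b\}-o(\eta)\quad\text{if } x\ge\max\{-a,-C\eta\},
\end{equation}
for any fixed $C$. The first bound comes from \eqref{eq:slopes} and convexity. The second comes from the formula for $P$ if $x\le b$, and from convexity and \eqref{eq:mono} if $x>b$.

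We record two families of triples on which $\widetilde F$ satisfies a constraint strictly.

\smallskip
\noindent(a) \emph{If $m\ge b$, $h\ge b/200$ and $|m-h|\le a$, then $\delta_h\widetilde F(m)\le h^2$, so {\rm(U)} is strict.}

We must show that $\delta_h\widetilde H(m)\le3h^2$. For $h\ge C\eta$ this follows from $|\widetilde H'|\le C\eta$. Otherwise all nodes tend to zero, and \eqref{eq:S} gives
\begin{align*}
\delta_h\widetilde H(m)&=\int_{m-h}^m\big(\widetilde H'(s+h)-\widetilde H'(s)\big)\dd s\\
&\le(\beta-4b_0+o(1))\eta h+4\int_{m-h}^m(b-s)_+\dd s\le h^2+2h^2 .
\end{align*}

\noindent(b) \emph{If $|m|\le a$ and $\max\{2|m|,b/2\}\le h<1$, then {\rm(L)} is strict.}

Extend $\widetilde H$ from $[-a,a]$ by its tangents. The extension is convex, and its second derivative is at least $4$ on $[-b/8,b/8]$. On this interval $h-|s-m|\ge h/4$, so its second difference is at least $bh/4$. By \eqref{eq:semi},
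\[
\delta_h\widetilde H(m)\ge bh/4-C\eta h^{3/2},
\]
which is positive for $h\le h_0$, an absolute constant. For $h_0\le h\le1-t_0$ we have, uniformly, $\delta_h\widetilde H(m)/\eta\to2G(h)\ge0$. This suffices, since $h^\alpha-h^2\ge\eta h^2\ln(1/h)$. Finally let $h=1-t$ with $0<t\le t_0$, so that $|m|\le t$. Since $H(0)\le0$, \eqref{eq:S} gives $\widetilde H(m)\le1.4\eta t$. By \eqref{eq:end},
\[
\delta_h\widetilde H(m)\ge0.8\eta(t-m)+0.8\eta(t+m)-2.8\eta t=-1.2\eta t>-2\eta h^2\ln(1/h).
\]
This proves (b).

\emph{Step 4: $F$ coincides with the competitor.} We check that $\widetilde F\in\cB$. By symmetry it suffices to consider centers $m\ge0$.

Consider (L). If $m\ge a$, only endpoints have been raised. If $h=1$, nothing has changed. If $m<a$, $h<1$ and (b) does not apply, then $h\le2a$ and $m-h\ge-a$. In this case (L) follows from the convexity of $\widetilde H$ on $[-a,a]$ or from Lemma \ref{lem:glue}(i).

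Consider (U). If $m\le a$, then $\delta_h\widetilde F(m)\le\delta_hP(m)\le2h^\alpha$ by \eqref{eq:cusp}. If $m>a$, nothing has changed unless $|m-h|<a$. In that case (a) applies when $h\ge b/200$. When $h<b/200$, the triple lies in $[b/2,1]$, where
\[
h^\eta P''\le2(2h/b)^\eta\le2\cdot100^{-\eta}\le2-6\eta .
\]
So Lemma \ref{lem:glue}(ii) applies.

By \eqref{eq:maximal}, $\widetilde F=F$. Thus \eqref{eq:S}, (a) and (b) hold for $F$ itself, and
\begin{equation}\label{eq:exact}
F(x)=F(0)+|x|^\alpha\qquad(|x|\le b).
\end{equation}

\emph{Step 5: tight triples near the origin.} Call a triple tight if $|\delta_hF(m)|=2h^\alpha$. Suppose that a tight triple has a node $x$ with $0<|x|\le\eta^2$. We claim that, for small $\eta$, either its center is $0$, or up to reflection it has the form $(x,\frac{1+x}2,1)$.

Assume first that equality holds in (U). If $|m|\le b$, then $\delta_hF(m)\le\delta_h|\cdot|^\alpha(m)$ by \eqref{eq:exact}, so $m=0$ by \eqref{eq:cusp}. The case $|m|>b$ is excluded by (a).

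Assume now that equality holds in (L). Since $F$ is convex on $[-b,b]$, the triple is not contained in this interval. By (b), $x$ is not its center. After a reflection the triple is $(x,m,y)$ with $y>b$, so $m\ge b/3$. The nonnegative function
\[
H(x)-2H\Big(\frac{x+y}2\Big)+H(y)+2(h^\alpha-h^2),\qquad h=\frac{y-x}2,
\]
vanishes at $(x,y)$. Put $\varkappa(h)=\alpha h^{\alpha-1}-2h$. Differentiating in $x$, and also in $y$ when $y<1$, we find
\begin{equation}\label{eq:foc}
H'(m)=H'(x)-\varkappa(h),\qquad\text{and}\qquad H'(y)=H'(x)-2\varkappa(h)\quad\text{if } y<1 .
\end{equation}
Here $H'(x)=o(\eta)$ by \eqref{eq:exact}. Suppose that $y<1$ along a subsequence, with $h\to h_*\in[0,1/2]$. If $h_*>0$, then $\varkappa(h)/\eta\to h_*(2\ln(1/h_*)-1)$. Each value of $h_*$ leads to a contradiction.
\begin{itemize}
\item If $h_*=0$, then $\varkappa(h)\ge0$, so $H'(m)\le o(\eta)$. But \eqref{eq:S} gives $H'(m)\ge4b/3-o(\eta)$.
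\item If $0<h_*\le1/4$, then $H'(m)/\eta$ has a negative limit, contrary to \eqref{eq:slopes}.
\item If $1/4<h_*<1/2$, equality in (L) gives $2G(h_*)-G(2h_*)=2h_*^2\ln(1/h_*)$, contrary to \eqref{eq:Gstrict}.
\item If $h_*=1/2$, then $y\to1$ and $H'(y)/\eta\to1-2\ln2>-0.8$, contrary to \eqref{eq:end}.
\end{itemize}
This proves the claim.

Now let $x_1<x_2$ in $[-\eta^2,\eta^2]$ both give equality in (L) on $(x_i,m_i,1)$. The first identity in \eqref{eq:foc} says that $F'(m_i)=F'(x_i)-\alpha h_i^{\alpha-1}$. As $h_2<h_1$ and $F''\ge2$ on $[-b,b]$, \eqref{eq:taylor} gives
\[
2K(m_2-m_1)^{1-\eta}\ge F'(m_2)-F'(m_1)\ge2(x_2-x_1)=4(m_2-m_1).
\]
Hence $x_2-x_1\le2(K/2)^{1/\eta}=o(\eta^2)$. For small $\eta$ we can therefore choose a closed interval $J\subset(0,\eta^2)$ of positive length such that \emph{every tight triple with a node in $J\cup(-J)$ has center $0$.}

\emph{Step 6: the second component.} Fix such an $\eta$. Constants may now depend on it. Let $g_0\ne0$ be smooth, odd and supported in $J\cup(-J)$. Put $\Lambda(m,h)=2h^\alpha-|\delta_hF(m)|\ge0$. We claim that
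\begin{equation}\label{eq:slack}
|\delta_hg_0(m)|^2\le Ch^\alpha\Lambda(m,h).
\end{equation}
Only triples with a node in $J\cup(-J)$ matter. For small $h$, both $\delta_hF$ and $\delta_hg_0$ are $O(h^2)$ on these triples, so \eqref{eq:slack} holds. Near the set $\{m=0,\ h\in J\}$, \eqref{eq:exact} gives
\[
\Lambda(m,h)=2|m|^\alpha-O(m^2)\ge m^2,
\]
while $\delta_hg_0(m)=O(|m|)$ because $g_0$ is odd. The remaining triples form a compact set on which $\Lambda>0$. This proves \eqref{eq:slack}.

Since $4h^{2\alpha}-|\delta_hF|^2\ge2h^\alpha\Lambda$, the function $g=tg_0$ satisfies
\[
|\delta_hF|^2+|\delta_hg|^2\le4h^{2\alpha}
\]
on all triples when $t>0$ is small. Thus $(F,g)$ is a curve, which is the required contradiction. \qed

\end{document}
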